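\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The weighted horizontal linear complementarity problem\\ without the ${\bf R}_0$ property or a nonzero degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi, Gowda, and Tao proved that the weighted horizontal linear complementarity problem on a Euclidean Jordan algebra has a nonempty compact solution set whenever the underlying pair of transformations has the ${\bf R}_0$ property and a nonzero degree. We weaken both hypotheses. To an arbitrary pair we attach an exceptional set of right-hand sides, which is empty exactly for ${\bf R}_0$-pairs. Off this set, a nonzero degree of the unweighted problem gives solvability for every weight. For symmetrizable pairs, which include the optimality systems of all quadratic programs over symmetric cones, we prove that the exceptional set has measure zero and that the degree is, up to sign, the reduced Euler characteristic of a sublevel set. For central weights (on $\R^n$, for all weights) it is enough that this sublevel set is not contractible. This yields pairs of degree zero whose problems are solvable for all data, generically with exponentially many solutions. On $\R^n$, we determine the exceptional set of every pair and characterize solvability for a class containing Eaves' ${\bf L}$-matrices.
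\end{abstract}

\section{Introduction}

Let $(V,\circ,\ip{\cdot}{\cdot})$ be a Euclidean Jordan algebra with symmetric cone $V_+$, and write $x\geq 0$ for $x\in V_+$. The data of a \emph{weighted horizontal linear complementarity problem} wHLCP$(A,B,w,q)$ are linear transformations $A,B$ on $V$, a weight $w\geq0$, and a vector $q\in V$. One seeks $(x,y)$ with
\[
x\geq 0,\quad y\geq 0,\quad x\circ y=w,\quad Ax+By=q.
\]
We denote the solution set by $\SOL(w,q)$ and the problem with $w=0$ by HLCP$(A,B,q)$. The pair $\{-M,I\}$ gives the weighted linear complementarity problem, in which $y=Mx+q$.

Weighted problems were introduced by Potra \cite{potra1} to model, among other things, Fisher markets. On $\R^n$, they are solvable under strict feasibility when the data are monotone or sufficient \cite{potra1,potra2}; for positive weights, such results go back to the theory of interior point methods \cite{kmny}. Monotone problems over symmetric cones were treated by Yoshise \cite{yoshise}. Chi, Gowda, and Tao \cite{cgt} dispensed with monotonicity. They call $\{A,B\}$ an \emph{${\bf R}_0$-pair} if HLCP$(A,B,0)$ has only the zero solution, and define $\deg(A,B)$ as the degree at zero of
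\[
\Theta(x,y)=\big(x-(x-y)^+,\;Ax+By\big).
\]
Their main theorem states that \emph{if $\{A,B\}$ is an ${\bf R}_0$-pair and $\deg(A,B)\neq0$, then $\SOL(w,q)$ is nonempty and compact for all $w\geq0$ and $q\in V$.} They left pairs without the ${\bf R}_0$ property for later study. Gowda \cite{gowda19} subsequently proved solvability for copositive $M$ under an interiority condition on $q$.

Our aim is to weaken both hypotheses of the theorem of \cite{cgt}. We associate with every pair an \emph{exceptional set} $\Sigma\subseteq V$ and, for $q\notin\Sigma$, a degree $\deg(A,B,q)$. A standard homotopy shows that if this degree is nonzero, then the problem is solvable for every weight; this contains the existence theorems of \cite{cgt} and \cite{gowda19}. Most of our work goes into locating $\Sigma$ and into the case of degree zero, and for this we use semialgebraic geometry and Morse theory. Our strongest conclusions concern \emph{symmetrizable} pairs. These include $\{-M,I\}$ for every self-adjoint $M$ and the optimality systems of all quadratic programs over $V_+$, convex or not. We prove the following.
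\begin{itemize}
\item For every symmetrizable pair on every Euclidean Jordan algebra, $\Sigma$ has measure zero. So, for almost all $q$, nothing is needed in place of the ${\bf R}_0$ property.
\item For such pairs, $\deg(A,B,q)=\pm\big(1-\chi(N(q))\big)$, where $N(q)$ is a sublevel set of a potential function. If $w$ is central, the problem is solvable as soon as $N(q)$ is not contractible, and the Betti numbers of $N(q)$ bound the generic number of solutions from below. Multiples of the unit element are central, and so is every weight in $\R^n$.
\item On $\R^{5k+5}$ there are ${\bf R}_0$-pairs of degree zero for which the conclusion of \cite{cgt} holds in full, with at least $2\cdot4^k$ solutions for each $w$ and almost all $q$.
\item On $\R^n$, the set $\Sigma$ of any pair is an explicit finite union of polyhedral cones, and $q\notin\Sigma$ is necessary for the compactness of all the sets $\SOL(w,q)$. For a class of pairs containing Eaves' ${\bf L}$-matrices, we find all $(w,q)$ for which the problem is solvable.
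\end{itemize}

Section 2 collects our tools. Section 3 introduces the exceptional set and the degree, and Section 4 deals with symmetrizable pairs. The main theorem is proved in Section 5. Sections 6 and 7 make it explicit for self-adjoint transformations over $V$ and for pairs over $\R^n$.

\section{Preliminaries}

We refer to \cite{fk,gst} for Euclidean Jordan algebras. The unit element is $e$, and $x>0$ means $x\in\mathrm{int}(V_+)$. If $s=\sum a_ic_i$ is a spectral decomposition and $h$ is a real function, we put $h(s)=\sum h(a_i)c_i$. This defines $s^+$, $s^-=s^+-s$, $|s|=s^++s^-$, and square roots in $V_+$. The algebra is an orthogonal sum of simple ideals, and $s^{(j)}$ denotes the component of $s$ in the $j$th ideal. An element is \emph{central} if it has the form $\sum_j\mu_je^{(j)}$ with $\mu_j\in\R$.

For $w\geq0$ and $s\in V$, let
\[
r_w(s):=\tfrac12\big(\sqrt{s^2+4w}-|s|\big),\qquad \Phi_w(s):=As^++Bs^-+(A+B)\,r_w(s).
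\]
Both are continuous in $(w,s)$, and $r_0=0$. This parametrization is familiar from smoothing methods \cite{ch}.

\begin{proposition}\label{param}
Let $w\geq0$. The map $s\mapsto\big(s^++r_w(s),\,s^-+r_w(s)\big)$ is a homeomorphism from $\Phi_w^{-1}(q)$ onto $\SOL(w,q)$. Moreover, for every $s\in V$,
\begin{equation}\label{rbound}
r_w(s)\geq0\quad\mbox{and}\quad \|r_w(s)\|^2+\ip{r_w(s)}{|s|}=\ip{w}{e}.
\end{equation}
\end{proposition}

\begin{proof}
The square root is order preserving on $V_+$ \cite[Proposition 8]{gst}, so $r_w(s)\geq0$. Hence $x=s^++r_w(s)$ and $y=s^-+r_w(s)$ lie in $V_+$. They satisfy $x-y=s$ and $x+y=\sqrt{s^2+4w}$, so $4\,x\circ y=(x+y)^2-(x-y)^2=4w$. Expanding $\ip{x}{y}=\ip{w}{e}$ gives (\ref{rbound}). Conversely, if $x,y\geq0$ and $x\circ y=w$, the same identity shows that $x+y=\sqrt{s^2+4w}$ for $s=x-y$. Finally, $Ax+By=\Phi_w(s)$.
\end{proof}

The next two facts are well known; we include a short proof.

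\begin{proposition}\label{lowner}
If $h:\R\to\R$ is Lipschitz, then $s\mapsto h(s)$ is Lipschitz on $V$ with the same constant. If $h$ has a Lipschitz derivative, then $s\mapsto\ip{h(s)}{e}$ has gradient $h'(s)$.
\end{proposition}

\begin{proof}
For spectral decompositions $s=\sum a_ic_i$ and $u=\sum b_jd_j$, we have $\ip{c_i}{d_j}\geq0$ and
\begin{align*}
\|h(u)-h(s)\|^2&=\textstyle\sum_{i,j}\big[h(b_j)-h(a_i)\big]^2\ip{c_i}{d_j},\\
\ip{h(u)-h(s)}{e}-\ip{h'(s)}{u-s}&=\textstyle\sum_{i,j}\big[h(b_j)-h(a_i)-h'(a_i)(b_j-a_i)\big]\ip{c_i}{d_j}.
\end{align*}
Compare these with $\|u-s\|^2=\sum_{i,j}(b_j-a_i)^2\ip{c_i}{d_j}$.
\end{proof}

\subsection{Degree theory and Morse theory}

If $\Phi:V\to V$ is continuous and $\Phi^{-1}(q)$ is compact, $\deg(\Phi,q)$ denotes the degree of $\Phi$ at $q$ over any bounded open set containing $\Phi^{-1}(q)$. It vanishes if $\Phi^{-1}(q)$ is empty, and it is invariant under homotopies of $(\Phi,q)$ along which the solutions stay bounded. If $\Phi$ is smooth with nonsingular derivative near each solution, it is the sum of the signs of the Jacobian determinants. See \cite{fp}.

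We take singular homology over a fixed field. For a space $N$, let $\chi(N)$ be its Euler characteristic and $\beta(N):=\sum_{k\geq-1}\dim\widetilde H_k(N)$. The empty set is not contractible; it has $\chi=0$ and $\beta=1$.

We use the Morse relations \cite[Chapter 8]{mw} in the following form. Let $f:V\to\R$ have a Lipschitz gradient whose norm is bounded away from zero outside some ball. Suppose that $f$ is smooth with nonsingular Hessian near each critical point, and let $\nu_k$ be the number of critical points of index $k$. If $N=\{f\leq-c\}$, where $-c$ lies below all critical values, then
\begin{equation}\label{morse}
\nu_k\geq\dim H_k(V,N)=\dim\widetilde H_{k-1}(N)\quad\mbox{and}\quad\sum_k(-1)^k\nu_k=1-\chi(N).
\end{equation}
Morse theory for Karush--Kuhn--Tucker points is developed in \cite{jjt}.

\subsection{Semialgebraic sets}

The cone $V_+$ and the maps $(w,s)\mapsto r_w(s)$ and $(w,s)\mapsto\Phi_w(s)$ are semialgebraic. So is everything defined from them by first-order formulas. We need the following standard facts \cite{bcr,coste}, in which all sets and maps are semialgebraic.
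\begin{itemize}
\item[(S1)] A subset of $V$ has empty interior if and only if it has measure zero, if and only if its dimension is less than $\dim V$. Maps do not raise dimension, and $\dim(\overline X\setminus X)<\dim X$ for $X\neq\emptyset$.
\item[(S2)] A set-valued map with nonempty values has a selection. A map on an open set is $C^1$ on a dense open subset. A real function on $(0,1)$ is $C^1$ and monotone on some $(0,\varepsilon)$.
\item[(S3)] If $U$ is nonempty and open and $U\times(0,\tau_0)$ is covered by finitely many sets, then one of them contains a \emph{box} $U'\times(0,\varepsilon)$, where $U'$ is an open ball and $\varepsilon>0$.
\item[(S4)] If $g$ is continuous on a compact set, then $\{g\leq\varepsilon\}$ and $\{g\leq0\}$ are homotopy equivalent for all small $\varepsilon>0$.
\end{itemize}

\begin{proposition}\label{commute}
Let $h$ be a semialgebraic $C^1$ function on a box $U\times(0,\tau_0)$ such that $h(q,\tau)\to0$ as $\tau\downarrow0$, for every $q\in U$. Then $\nabla_qh(q,\tau)\to0$ as $\tau\downarrow0$, for almost every $q\in U$.
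\end{proposition}

\begin{proof}
By (S2), each partial derivative $\partial h/\partial q_i$ has a limit in $[-\infty,\infty]$ as $\tau\downarrow0$. Suppose the assertion fails. After a change of sign of $h$, one of these limits exceeds some $\varepsilon>0$ on a set of positive measure, hence on an open ball. By (S3), $\partial h/\partial q_i>\varepsilon$ on a box. For two points $q,q'$ of its base that differ only in the $i$th coordinate, we get $|h(q,\tau)-h(q',\tau)|\geq\varepsilon|q_i-q_i'|$ for all small $\tau$. This contradicts $h\to0$.
\end{proof}

\subsection{A deformation argument}

Sublevel sets will be compared by the usual flow construction.

\begin{proposition}\label{deform}
Let $(t,s)\mapsto f_t(s)$ be $C^1$ on $[0,1]\times V$, with $\nabla f_t$ and $\partial_tf_t$ Lipschitz in $s$, uniformly in $t$. Suppose that, for all $t$, $\|\nabla f_t(s)\|\geq\delta>0$ when $\|s\|\geq\rho$, and $f_t(s)>0$ when $\|s\|\leq\rho+1$. Then $\{f_0\leq0\}$ and $\{f_1\leq0\}$ are homeomorphic.
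\end{proposition}

\begin{proof}
Take a smooth $\theta:V\to[0,1]$ that is $0$ for $\|s\|\leq\rho$ and $1$ for $\|s\|\geq\rho+1$. The right side of
\[
\dot s=-\theta(s)\,\partial_tf_t(s)\,\nabla f_t(s)/\|\nabla f_t(s)\|^2
\]
is continuous, locally Lipschitz in $s$, and of at most linear growth. So $s(0)\mapsto s(1)$ is a homeomorphism of $V$. Let $\varepsilon>0$ be the minimum of $f_t(s)$ over $t\in[0,1]$ and $\|s\|\leq\rho+1$. Along a trajectory, $f_t(s(t))$ has derivative $(1-\theta)\partial_tf_t$, which vanishes whenever $f_t(s(t))<\varepsilon$. Thus $f_t(s(t))$ is constant if it is nonpositive for some $t$, and the homeomorphism maps $\{f_0\leq0\}$ onto $\{f_1\leq0\}$.
\end{proof}

\section{The exceptional set and the degree of a pair}

The definition below is a weighted version of the nonproperness set of a map \cite{jelonek} and of the degree of a standard LCP at a given vector \cite{cps,gowda93}.

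\begin{definition}
The \emph{exceptional set} $\Sigma$ of $\{A,B\}$ consists of all $q\in V$ for which there are a bounded sequence $w_k\geq0$, a sequence $q_k\to q$, and solutions $(x_k,y_k)\in\SOL(w_k,q_k)$ with $\|(x_k,y_k)\|\to\infty$. For $q\notin\Sigma$, we put
\[
\deg(A,B,q):=\deg(\Phi_0,q).
\]
\end{definition}

By Proposition \ref{param}, $q\in\Sigma$ if and only if $\Phi_{w_k}(s_k)\to q$ for some bounded $w_k\geq0$ and some $s_k$ with $\|s_k\|\to\infty$. Along a subsequence, $s_k/\|s_k\|\to\bar\sigma$ and $r_{w_k}(s_k)\to\bar r$. Dividing $\Phi_{w_k}(s_k)$ and the identity in (\ref{rbound}) by $\|s_k\|$, we obtain
\begin{equation}\label{limit}
\|\bar\sigma\|=1,\qquad \Phi_0(\bar\sigma)=0,\qquad \bar r\geq0,\qquad \ip{\bar r}{|\bar\sigma|}=0.
\end{equation}
In particular, $(\bar\sigma^+,\bar\sigma^-)$ is a nonzero solution of HLCP$(A,B,0)$.

If $K\subseteq V\setminus\Sigma$ is compact and $m\geq0$, then there are $\delta,\rho>0$ such that
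\begin{equation}\label{away}
\|\Phi_w(s)-q\|\geq\delta\quad\mbox{whenever}\quad\|s\|\geq\rho,\ \ w\geq0,\ \ \|w\|\leq m,\ \ \mathrm{dist}(q,K)\leq\delta.
\end{equation}
Otherwise, the choices $\delta=1/k$ and $\rho=k$ would produce a point of $K\cap\Sigma$. Hence $\deg(A,B,q)$ is well defined and is constant along paths in $V\setminus\Sigma$.

\begin{proposition}\label{basic}
\begin{itemize}
\item[(a)] $\Sigma$ is empty if and only if $\{A,B\}$ is an ${\bf R}_0$-pair. In that case, $\deg(A,B,q)=\pm\deg(A,B)$ for all $q$.
\item[(b)] If every nonzero solution of $\mathrm{HLCP}(A,B,0)$ satisfies $x+y>0$, then $\Sigma$ has measure zero.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ For an ${\bf R}_0$-pair, (\ref{limit}) is impossible. For any other pair, $\SOL(0,0)$ contains a ray, so $0\in\Sigma$. Now let $\{A,B\}$ be an ${\bf R}_0$-pair. Composing $\Theta$ with the homeomorphism $(u,s)\mapsto(s^++u,s^-+u)$ of $V\times V$ changes at most the sign of the degree, and gives $(u,s)\mapsto(u,\Phi_0(s)+(A+B)u)$. Multiplying the term $(A+B)u$ by $t\in[0,1]$ creates no new zeros. Thus $\deg(A,B)=\pm\deg(\Phi_0,0)=\pm\deg(\Phi_0,q)$.

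$(b)$ Let $q\in\Sigma$. In (\ref{limit}) we have $|\bar\sigma|>0$, so $\bar r=0$ and $\Phi_0(s_k)\to q$. Hence $(\bar\sigma,0,q)\in\overline X\setminus X$, where $X=\{(s/\|s\|,1/\|s\|,\Phi_0(s)):s\neq0\}$. By (S1), $\dim\Sigma<\dim X\leq\dim V$.
\end{proof}

In general, $\Sigma$ can have interior points, even where the unweighted problem is uniquely solvable.

\begin{example}\label{fat}
On $\R^2$, consider the equations $y_1+x_2=q_1$ and $y_2-x_2=q_2$ with $q>0$. For $w=0$ the only solution is $(x,y)=(0,q)$, and $\deg(\Phi_0,q)=1$. Yet there is no solution when $w_2>q_1(q_1+q_2)$, because $x_2\leq q_1$. The points $x=(k,q_1)$, $y=(0,q_1+q_2)$ show that every $q>0$ is exceptional.
\end{example}

\section{Symmetrizable pairs}

\begin{definition}
The pair $\{A,B\}$ is \emph{symmetrizable} if $(x,y)\mapsto Ax+By$ is onto and there is a transformation $\Lambda s=\sum_j\lambda_js^{(j)}$, with nonzero real numbers $\lambda_j$, such that
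\begin{equation}\label{sym}
Ax+By=0=Ax'+By'\quad\Longrightarrow\quad\ip{\Lambda x}{y'}=\ip{\Lambda x'}{y}.
\end{equation}
\end{definition}

For instance, $\{-M,I\}$ is symmetrizable if $\Lambda M$ is self-adjoint. Next, consider minimizing $\frac12\ip{Hx}{x}+\ip{b}{x}$ over $V_+\cap(a+U)$, where $H$ is self-adjoint and $U$ is a subspace with orthogonal projection $P$. The optimality system is HLCP$(I-P-PH,\,P,\,(I-P)a+Pb)$. Its pair is symmetrizable with $\Lambda=I$, since $\ip{x}{y'}=\ip{x}{Hx'}$ in (\ref{sym}).

We first arrange that $A+B$ is invertible. Suppose $D$ multiplies each simple ideal by a positive number. The substitution $x=D\tilde x$ turns wHLCP$(A,B,w,q)$ into wHLCP$(AD,B,D^{-1}w,q)$. It preserves $\Sigma$, centrality of weights, and symmetrizability (with $\Lambda D$ in place of $\Lambda$). It also preserves the degree, as $\Phi_0$ is composed with the homeomorphism $s\mapsto Ds^+-s^-$, which is isotopic to the identity. Take $D_t=I+t\Lambda^{-1}$ with $|t|$ small. If $(AD_t+B)u=0=(AD_{t'}+B)u'$, then (\ref{sym}) gives $(t-t')\ip{u}{u'}=0$. So $AD_t+B$ is singular for at most $\dim V$ values of $t$.

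\emph{From now on, for a symmetrizable pair, we assume that $A+B$ is invertible and we fix $\Lambda$.} Put
\[
E:=\Lambda(A+B)^{-1}.
\]
With $R=(A+B)^{-1}B$, every $(x,y)=(Rs,Rs-s)$ satisfies $Ax+By=0$. So (\ref{sym}) shows that $\Lambda R=EB$ is self-adjoint. For a central weight $w=\sum_j\mu_je^{(j)}\geq0$, define
\[
\phi_{w,q}(s):=\tfrac12\ip{EBs}{s}+\ip{Eq}{s}-\sum_j\lambda_j\ip{G_{\mu_j}(s^{(j)})}{e^{(j)}},\qquad
G_\mu(a):=\tfrac12\int_0^a\big(\xi+\sqrt{\xi^2+4\mu}\,\big)\,d\xi .
\]
As $G_\mu'$ is $1$-Lipschitz, Proposition \ref{lowner} shows that $\phi_{w,q}$ has the Lipschitz gradient
\begin{equation}\label{grad}
\nabla\phi_{w,q}(s)=EBs+Eq-\Lambda\big(s^++r_w(s)\big)=E\big(q-\Phi_w(s)\big).
\end{equation}

We now show that the behavior in Example \ref{fat} cannot occur for symmetrizable pairs. Note that the definition of $\Sigma$ allows all weights, central or not. The proof adapts the arguments behind the \L ojasiewicz gradient inequality and Thom's $a_f$ condition; compare \cite{kp}.

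\begin{theorem}\label{thin}
Let $\{A,B\}$ be symmetrizable.
\begin{itemize}
\item[(a)] If $q\in\Sigma$, then $\ip{Eq}{x-y}=0$ for some nonzero solution $(x,y)$ of $\mathrm{HLCP}(A,B,0)$.
\item[(b)] $\Sigma$ has measure zero.
\end{itemize}
\end{theorem}

\begin{proof}
The function $\psi:=\phi_{0,0}$ is semialgebraic, $C^1$, and positively homogeneous of degree two. By Euler's identity and (\ref{grad}), for all $s\in V$ and all $w\geq0$,
\begin{equation}\label{euler}
2\psi(s)=\ip{\nabla\psi(s)}{s},\qquad\nabla\psi(s)=-E\Phi_0(s)=\Lambda r_w(s)-E\Phi_w(s).
\end{equation}
Let $\Sigma_m$ be the semialgebraic set of those $q\in\Sigma$ for which one can take $\|w_k\|\leq m$. Since $\Sigma=\bigcup_{m=1}^\infty\Sigma_m$, it suffices to treat one $\Sigma_m$.

For $q\in\Sigma_m$ and $\tau\in(0,1)$, use (S2) to select semialgebraically a minimizer $(s,w)$ of $\|\Phi_w(s)-q\|$ over the compact set given by $\|s\|=1/\tau$, $w\geq0$, $\|w\|\leq m$. For fixed $q$, the minimum value has a limit as $\tau\downarrow0$, and this limit is zero because $q\in\Sigma_m$. The bounded semialgebraic maps $\sigma(q,\tau):=\tau s$ and $r_w(s)$ also have limits, say $\bar\sigma(q)$ and $\bar r(q)$. These satisfy (\ref{limit}). By (\ref{euler}), $\psi(\bar\sigma(q))=0$ and
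\begin{equation}\label{eta}
\tau^{-1}\nabla\psi(\sigma(q,\tau))=\nabla\psi(s)\longrightarrow\eta(q):=\Lambda\bar r(q)-Eq.
\end{equation}
The numbers $\ip{\bar r(q)^{(j)}}{\bar\sigma(q)^\pm}$ are nonnegative and add up to $\ip{\bar r(q)}{|\bar\sigma(q)|}=0$. Therefore
\begin{equation}\label{orth}
\ip{\bar r(q)^{(j)}}{\bar\sigma(q)^\pm}=0\quad\mbox{for all }j.
\end{equation}

$(a)$ Fix $q\in\Sigma_m$. The coordinates of $\sigma(q,\cdot)$ are $C^1$ and monotone near zero, so the length $\ell(\tau)$ of the arc $\sigma(q,(0,\tau])$ tends to zero with $\tau$. On this arc $\|\nabla\psi\|=O(\tau)$, by (\ref{eta}). Integration along it gives $\psi(\sigma(q,\tau))=O(\tau\ell(\tau))$. Hence
\[
h(q,\tau):=\tau^{-1}\psi(\sigma(q,\tau))\longrightarrow0 .
\]
On the other hand, $2h(q,\tau)\to\ip{\eta(q)}{\bar\sigma(q)}$ by (\ref{euler}) and (\ref{eta}). Since $\ip{\Lambda\bar r(q)}{\bar\sigma(q)}=0$ by (\ref{orth}), we conclude that
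\begin{equation}\label{perp}
\ip{Eq}{\bar\sigma(q)}=0.
\end{equation}
This is $(a)$, with $(x,y)=(\bar\sigma(q)^+,\bar\sigma(q)^-)$.

$(b)$ By (S1), it is enough to show that $\Sigma_m$ has empty interior. Suppose it does not. By (S2) and (S3), there is a box $U\times(0,\tau_0)$ with $U\subseteq\Sigma_m$ such that $\sigma$ is $C^1$ on the box and $\bar\sigma^+,\bar\sigma^-$ are $C^1$ on $U$. Apply Proposition \ref{commute} to $h$ and to the coordinates of $\sigma-\bar\sigma$. We obtain a point $q\in U$ at which, for every direction $v\in V$,
\[
0=\lim_{\tau\downarrow0}\partial_vh(q,\tau)=\lim_{\tau\downarrow0}\ip{\tau^{-1}\nabla\psi(\sigma(q,\tau))}{\partial_v\sigma(q,\tau)}=\ip{\eta(q)}{\partial_v\bar\sigma(q)}.
\]
The functions $q'\mapsto\ip{\bar r(q)^{(j)}}{\bar\sigma(q')^\pm}$ are nonnegative on $U$ and vanish at $q'=q$, by (\ref{orth}). So their derivatives vanish there, and $\ip{\Lambda\bar r(q)}{\partial_v\bar\sigma(q)}=0$. It follows that $\ip{Eq}{\partial_v\bar\sigma(q)}=0$. Differentiating (\ref{perp}) now gives $\ip{Ev}{\bar\sigma(q)}=0$ for all $v$. As $E$ is invertible and $\|\bar\sigma(q)\|=1$, this is a contradiction.
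\end{proof}

Next we show that the low sublevel sets of $\phi_{w,q}$ do not depend on the weight.

\begin{proposition}\label{invariance}
Let $\{A,B\}$ be symmetrizable, $K\subseteq V\setminus\Sigma$ compact, and $w\geq0$ central. Take $\delta$ from (\ref{away}) with $m=\|w\|$. If the segment $[q,q']$ lies within distance $\delta$ of $K$, then $\{\phi_{0,q}\leq-c\}$ and $\{\phi_{w,q'}\leq-c'\}$ are homeomorphic for all large $c$ and $c'$.
\end{proposition}

\begin{proof}
Put $f_t=\phi_{t^2w,\,(1-t)q+tq'}+(1-t)c+tc'$. The derivative
\[
\partial_tG_{t^2\mu}(a)=\int_0^a\frac{2t\mu}{\sqrt{\xi^2+4t^2\mu}}\,d\xi\qquad(\mbox{zero if }t\mu=0)
\]
has an integrand bounded by $\sqrt\mu$. It is therefore continuous in $(t,a)$ and $\sqrt\mu$-Lipschitz in $a$. By Proposition \ref{lowner}, $f_t$ has the regularity required in Proposition \ref{deform}. By (\ref{away}) and (\ref{grad}), $\|\nabla f_t(s)\|\geq\delta/\|E^{-1}\|$ for $\|s\|\geq\rho$. Finally, $f_t(s)>0$ for $\|s\|\leq\rho+1$ when $c$ and $c'$ are large. So Proposition \ref{deform} applies.
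\end{proof}

\begin{definition}
For a symmetrizable pair and $q\notin\Sigma$, let $N(q):=\{s\in V:\phi_{0,q}(s)\leq-c\}$ with $c$ large.
\end{definition}

By Proposition \ref{invariance}, $N(q)$ is well defined up to homeomorphism and is the same for all $q$ in a convex subset of $V\setminus\Sigma$. Like the degree, it is computed from the unweighted problem.

\section{The main existence result}

\begin{theorem}\label{main}
Let $\{A,B\}$ be any pair of linear transformations on $V$ and let $q\notin\Sigma$. Then $\SOL(w,q)$ is compact for every $w\geq0$, and:
\begin{itemize}
\item[(a)] If $\deg(A,B,q)\neq0$, then $\SOL(w,q)$ is nonempty for every $w\geq0$.
\end{itemize}
If the pair is symmetrizable, so that almost every $q$ lies outside $\Sigma$, then also:
\begin{itemize}
\item[(b)] If $N(q)$ is not contractible, then $\SOL(w,q)$ is nonempty for every central $w\geq0$.
\item[(c)] For every central $w\geq0$ and almost every $q'$ near $q$, the set $\SOL(w,q')$ is finite and has at least $\beta(N(q))$ elements.
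\item[(d)] $\deg(A,B,q)=\pm\big(1-\chi(N(q))\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $w\geq0$ and take $\delta,\rho$ from (\ref{away}) with $K=\{q\}$ and $m=\|w\|$. The closed set $\Phi_w^{-1}(q)$ lies in the ball of radius $\rho$, so $\SOL(w,q)$ is compact.

$(a)$ Let $\|q'-q\|\leq\delta$. For $t\in[0,1]$, all solutions of $\Phi_{tw}(s)=(1-t)q+tq'$ lie in the same ball. Hence
\begin{equation}\label{samedeg}
\deg(\Phi_w,q')=\deg(A,B,q).
\end{equation}
Taking $q'=q$ and using Proposition \ref{param}, we get $(a)$.

$(b)$ Suppose $w$ is central and $\SOL(w,q)$ is empty. By (\ref{grad}), $\phi:=\phi_{w,q}$ has no critical point. Together with (\ref{away}), this shows that $\|\nabla\phi\|$ is bounded away from zero on $V$. The vector field $-\nabla\phi/\|\nabla\phi\|^2$ is then bounded and locally Lipschitz, and its flow $\gamma_t$ satisfies $\phi(\gamma_t(s))=\phi(s)-t$. For every $c$, the map
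\[
(t,s)\mapsto\gamma_{\,t\max\{\phi(s)+c,\,0\}}(s),\qquad 0\leq t\leq1,
\]
is a deformation retraction of $V$ onto $\{\phi\leq-c\}$. This set is therefore contractible. For large $c$ it is homeomorphic to $N(q)$, by Proposition \ref{invariance}. This proves $(b)$.

$(c)$ Let $w$ be central. The map $\Phi_w(s)=\frac12(A-B)s+\frac12(A+B)\sqrt{s^2+4w}$ is Lipschitz by Proposition \ref{lowner}. It is smooth on the open set of invertible $s$, where $s^2+4w>0$. The complement of this set has measure zero, and so does the image of that complement. By Sard's theorem, for almost every $q'$, the map $\Phi_w$ is smooth with nonsingular derivative near each point of $\Phi_w^{-1}(q')$. Take such a $q'$ with $\|q'-q\|\leq\delta$. Then $\Phi_w^{-1}(q')$ is compact and discrete, hence finite. By (\ref{away}) and (\ref{grad}), the relations (\ref{morse}) apply to $\phi_{w,q'}$, whose low sublevel sets are homeomorphic to $N(q)$. Thus the number of solutions is $\sum_k\nu_k\geq\beta(N(q))$.

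$(d)$ With $w$ and $q'$ as in $(c)$, relations (\ref{morse}), (\ref{grad}), and (\ref{samedeg}) give
\[
1-\chi(N(q))=\sum_k(-1)^k\nu_k=\deg(\nabla\phi_{w,q'},0)=\pm\deg(\Phi_w,q')=\pm\deg(A,B,q).\qedhere
\]
\end{proof}

By Proposition \ref{basic}, the main theorem of \cite{cgt} is the case $\Sigma=\emptyset$ of Item $(a)$. By Item $(d)$, a nonzero degree implies the hypothesis of Item $(b)$; Example \ref{graph} shows that the converse fails. When $w>0$, every solution has $x>0$ and $y>0$ \cite[Section 4]{cgt}, so the theorem also applies to interior point systems.

\begin{corollary}
Suppose that $\{A,B\}$ is symmetrizable, or that every nonzero solution of $\mathrm{HLCP}(A,B,0)$ satisfies $x+y>0$. Then almost every $q$ has the following property: if $\mathrm{HLCP}(A,B,q)$ has an odd number of solutions, then $\SOL(w,q)$ is nonempty and compact for all $w\geq0$.
\end{corollary}

\begin{proof}
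By Theorem \ref{thin} or Proposition \ref{basic}, almost every $q$ lies outside $\Sigma$. The Sard argument in the proof of Item $(c)$ applies to $\Phi_0$ for any pair. So, for almost every $q$, the integer $\deg(A,B,q)$ has the parity of the number of solutions. Now use Item $(a)$.
\end{proof}

Example \ref{fat} shows that the corollary is false for unrestricted pairs.

\section{Self-adjoint transformations over $V$}

For a linear transformation $M$ on $V$, consider the pair $\{-M,I\}$. Let
\begin{gather*}
\Delta:=\{x\geq0:\ip{x}{e}=1\},\qquad Z:=\{x\in\Delta:Mx\geq0,\ \ip{Mx}{x}=0\},\\
C:=\{q\in V:\ip{q}{x}>0\mbox{ for all }x\in Z\}.
\end{gather*}
The set $C$ is open and convex, and it contains $e$. It equals $V$ when $M$ has the ${\bf R}_0$ property.

\medskip
\noindent{\bf Remark.} Suppose $M$ is copositive, that is, $\ip{Mx}{x}\geq0$ on $V_+$. Solutions then satisfy $\ip{q_k}{x_k}\leq\ip{w_k}{e}$, and division by $\ip{x_k}{e}$ shows that $C\cap\Sigma=\emptyset$. The equation $\Phi_0(s)=e$ has the single solution $s=-e$, near which $\Phi_0(s)=-s$. So the degree is $\pm1$ on $C$, and Theorem \ref{main}$(a)$ gives solvability for all $w\geq0$ and $q\in C$. This recovers the existence theorem of \cite{gowda19}.

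\medskip
For self-adjoint $M$, we need neither copositivity nor the ${\bf R}_0$ property, and we can also treat $q\in-C$. Put
\[
\Delta_<:=\{x\in\Delta:\ip{Mx}{x}<0\},\qquad\Delta_\leq:=\{x\in\Delta:\ip{Mx}{x}\leq0\}.
\]

\begin{theorem}\label{selfadj}
Let $M$ be self-adjoint, and let $(\Omega,N)$ be either $(C,\Delta_<)$ or $(-C,\Delta_\leq)$. Then, for all $q\in\Omega$, the sets $\SOL(w,q)$ are compact and $\deg(-M,I,q)=\pm(1-\chi(N))$. Moreover:
\begin{itemize}
\item[(a)] If $\chi(N)\neq1$, then $\SOL(w,q)\neq\emptyset$ for all $w\geq0$ and $q\in\Omega$.
\item[(b)] If $N$ is not contractible, then $\SOL(w,q)\neq\emptyset$ for all central $w\geq0$ and $q\in\Omega$.
\item[(c)] For each central $w\geq0$ and almost all $q\in\Omega$, there are at least $\beta(N)$ solutions.
\end{itemize}
\end{theorem}

\begin{proof}
After rescaling $x$, we may assume that $\|M\|<1$. With $\Lambda=I$, the transformation $E=(I-M)^{-1}$ is positive definite and $\ip{Eq}{x-Mx}=\ip{q}{x}$. By Theorem \ref{thin}$(a)$, $\Omega\cap\Sigma=\emptyset$. In view of Theorem \ref{main} and the convexity of $\Omega$, it remains to prove the homotopy equivalences $N(e)\simeq\Delta_<$ and $N(-e)\simeq\Delta_\leq$.

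We write $\phi_{0,q}$ as an envelope, in the manner of \cite{pb}. On $V_+\times V$, let
\[
\Psi(x,s):=\tfrac12\ip{Es}{s}+\ip{Eq}{s}+\tfrac12\|x\|^2-\ip{x}{s}.
\]
This function is convex in each variable separately. Its minimum over $x\geq0$ is attained at $x=s^+$ and equals $\phi_{0,q}(s)$. Its minimum over $s$ is attained at $s=(I-M)x-q$ and equals $\frac12\ip{Mx}{x}+\ip{q}{x}-\frac12\ip{Eq}{q}$. Moving either variable along the segment to its minimizer is a deformation retraction of each sublevel set of $\Psi$. Hence, for $q\in\Omega$ and large $c>0$,
\[
N(q)\simeq\big\{x\geq0:\tfrac12\ip{Mx}{x}+\ip{q}{x}\leq-c\big\}.
\]
Write $x=\tau u$ with $\tau>0$ and $u\in\Delta$.

For $q=e$, the inequality reads $\ip{Mu}{u}\leq-2(\tau+c)/\tau^2$. The right side increases strictly from $-\infty$ to $0$. So the set is homeomorphic to $\Delta_<\times[0,\infty)$.

For $q=-e$, it reads $\ip{Mu}{u}\leq2(\tau-c)/\tau^2$. The right side increases up to $\tau=2c$ and decreases afterwards. Moving $\tau$ to $2c$ deforms the set onto a copy of $\{u\in\Delta:\ip{Mu}{u}\leq1/(2c)\}$. By (S4), this is homotopy equivalent to $\Delta_\leq$ for large $c$.
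\end{proof}

\begin{example}
Let $V$ be the algebra of $n\times n$ complex Hermitian matrices, $n\geq2$, and let $M(X)=(\mathrm{tr}\,X)I-X$. Then $\ip{MX}{X}=(\mathrm{tr}\,X)^2-\mathrm{tr}(X^2)$. So $Z=\Delta_\leq$ is the set of rank-one projections, a complex projective space with Euler characteristic $n$. By Theorem \ref{selfadj}$(a)$, the system
\[
X\succeq0,\quad Y\succeq0,\quad XY+YX=2W,\quad Y=M(X)+Q
\]
has a nonempty compact solution set for every $W\succeq0$ and every negative definite $Q$. The same holds for every self-adjoint $M$ whose quadratic form is nonnegative on $\Delta$ and vanishes there exactly at the rank-one projections. These transformations lack the ${\bf R}_0$ property, and $Q\notin C$.
\end{example}

Matrices of degree zero for which the unweighted problem is always solvable are known; see \cite[Chapter 6]{cps}. In the next example, solvability holds for all weights. It uses the quadratic form of a graph, as in \cite{ms}.

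\begin{example}\label{graph}
Let $V=\R^n$, let $\Gamma$ be the adjacency matrix of a graph on $n$ vertices, and let $M=\Gamma-\varepsilon ee^T$ with $0<\varepsilon<1/n$. Then $M$ has the ${\bf R}_0$ property. Indeed, any $x\in Z$ has $(\Gamma x)_i=\varepsilon$ whenever $x_i>0$. Choose $j$ with $x_j\geq1/n$. As $(\Gamma x)_j>0$, some neighbor $i$ of $j$ has $x_i>0$. Then $\varepsilon=(\Gamma x)_i\geq1/n$, a contradiction.

By (S4), for small $\varepsilon$ the set $\Delta_\leq=\{x\in\Delta:x^T\Gamma x\leq\varepsilon\}$ is homotopy equivalent to $\{x\in\Delta:x^T\Gamma x=0\}$. This is the simplicial complex of independent sets of the graph. For two triangles sharing one vertex, the complex is the disjoint union of a circle and a point. Add $k\geq0$ disjoint copies of the complete graph on five vertices, so that $n=5k+5$. Each copy joins the complex with a set of five points. The reduced homology of the result has dimension $4^k$ in degrees $k$ and $k+1$, and vanishes otherwise. Thus $\chi=1$ and $\beta=2\cdot4^k$.

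By Theorem \ref{selfadj} and Proposition \ref{basic}, $\{-M,I\}$ is an ${\bf R}_0$-pair of degree zero. Nevertheless, $\SOL(w,q)$ is nonempty and compact for all $(w,q)\in\R^n_+\times\R^n$. For each $w$, it has at least $2\cdot4^k$ elements for almost all $q$.
\end{example}

\section{Pairs over $\R^n$}

In this section $V=\R^n$, so that $x\circ y$ is the componentwise product. No symmetry is assumed. We write $z=(x,y)$ and $Tz=Ax+By$. For a nonzero solution $\bar z=(\bar x,\bar y)$ of HLCP$(A,B,0)$, let
\[
P(\bar z):=\{Ax+By:\ x\geq0,\ y\geq0,\ x\circ\bar y=0,\ \bar x\circ y=0\}.
\]
This polyhedral cone depends only on the support of $\bar z$, so there are finitely many such cones.

\begin{proposition}\label{poly}
The following are equivalent:
\begin{itemize}
\item[(a)] $q\in\Sigma$.
\item[(b)] $q\in P(\bar z)$ for some nonzero solution $\bar z$ of $\mathrm{HLCP}(A,B,0)$.
\item[(c)] $\SOL(w,q)$ is unbounded for some $w\geq0$.
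\end{itemize}
\end{proposition}

\begin{proof}
$(a)\Rightarrow(b)$: Take $z_k\in\SOL(w_k,q_k)$ as in the definition of $\Sigma$. We may assume that $z_k/\|z_k\|\to\bar z$, which is a nonzero solution of HLCP$(A,B,0)$. The point $z_k$ of the polyhedron $\{z\geq0:Tz=q_k\}$ is the sum of a convex combination $u_k$ of vertices and a nonnegative recession direction. So $0\leq u_k\leq z_k$ and $Tu_k=q_k$. The vertices are basic solutions and have norm $O(\|q_k\|)$; hence we may assume that $u_k\to u=(x,y)$. If $\bar y_i>0$, then $(y_k)_i\to\infty$, so $(x_k)_i\to0$ and $x_i=0$. Likewise, $\bar x_i>0$ implies $y_i=0$. Thus $q=Tu\in P(\bar z)$.

$(b)\Rightarrow(c)$: If $q=Tz$ with $z=(x,y)$ as in the definition of $P(\bar z)$, then $z+t\bar z\in\SOL(x\circ y,q)$ for all $t\geq0$.

$(c)\Rightarrow(a)$: This follows from the definition of $\Sigma$.
\end{proof}

So, on $\R^n$, the hypothesis $q\notin\Sigma$ of Theorem \ref{main} is necessary for its compactness assertion. We now ask when it holds on the whole cone
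\[
F:=\{Ax+By:\ x>0,\ y>0\}
\]
of strictly feasible vectors. The answer is a horizontal form of a condition that Eaves \cite{eaves} introduced for Lemke's algorithm.

\begin{theorem}\label{eavesthm}
Let $V=\R^n$ and let $[A\ B]$ have rank $n$. The following are equivalent:
\begin{itemize}
\item[(a)] For every nonzero solution $(\bar x,\bar y)$ of $\mathrm{HLCP}(A,B,0)$, there is $p\neq0$ with $0\leq A^Tp\leq\bar y$ and $0\leq B^Tp\leq\bar x$.
\item[(b)] $\SOL(w,q)$ is bounded for all $w\geq0$ and $q\in F$.
\end{itemize}
When they hold, $\deg(A,B,q)$ is constant on $F$. If this constant is nonzero, then for arbitrary $(w,q)\in\R^n_+\times\R^n$, the problem $\mathrm{wHLCP}(A,B,w,q)$ is solvable if and only if there are $\hat x,\hat y$ with
\begin{equation}\label{feas}
\hat x\geq0,\quad\hat y\geq0,\quad A\hat x+B\hat y=q,\quad\mbox{and}\quad\hat x_i\hat y_i>0\ \mbox{ whenever }w_i>0.
\end{equation}
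\end{theorem}

\begin{proof}
By Proposition \ref{poly}, $(b)$ says that $F\cap\Sigma=\emptyset$, that is, that $F$ misses every $P(\bar z)$. The convex cone $F$ is open and its closure contains $P(\bar z)$. By separation, the two are disjoint if and only if some functional $\ip{p}{\cdot}$ is positive on $F$ and zero on $P(\bar z)$. This means that $p\neq0$, that $A^Tp\geq0$ is supported in the support of $\bar y$, and that $B^Tp\geq0$ is supported in that of $\bar x$. After scaling $p$, this is the condition in $(a)$. The degree is then constant on $F$ by convexity.

Suppose that the constant is nonzero. Any solution satisfies (\ref{feas}). Conversely, assume (\ref{feas}). Then $q_k:=q+\frac1k(A+B)e\in F$, so Theorem \ref{main}$(a)$ provides $z_k\in\SOL(w,q_k)$. It suffices to show that this sequence is bounded, since its accumulation points lie in $\SOL(w,q)$.

If it is not, pass to a subsequence with $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to\bar z$, and take $p$ from $(a)$. Then
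\begin{equation}\label{last}
0<\ip{p}{q_k}=\ip{A^Tp}{x_k}+\ip{B^Tp}{y_k}.
\end{equation}
If $(A^Tp)_i>0$, then $(y_k)_i\to\infty$ and $(x_k)_i=w_i/(y_k)_i\to0$. Likewise, $(y_k)_i=w_i/(x_k)_i\to0$ if $(B^Tp)_i>0$. Hence $0=\ip{p}{q}=\ip{A^Tp}{\hat x}+\ip{B^Tp}{\hat y}$. So $\hat x_i\hat y_i=0$, and therefore $w_i=0$, at all these indices. But then the right side of (\ref{last}) is exactly zero for large $k$, a contradiction.
\end{proof}

A matrix $M$ belongs to Eaves' class ${\bf L}$ if $\{-M,I\}$ satisfies condition $(a)$ above and, for each $q>0$, the unweighted problem has only the solution with $x=0$.

\begin{corollary}
If $M\in{\bf L}$, then $\mathrm{wHLCP}(-M,I,w,q)$ is solvable if and only if (\ref{feas}) holds. If $q$ is strictly feasible, the solution set is nonempty and compact for every $w\geq0$.
\end{corollary}

\begin{proof}
We have $e\in F$. The equation $\Phi_0(s)=e$ has the single solution $s=-e$, near which $\Phi_0(s)=-s$. So the degree on $F$ is $\pm1$, and Theorem \ref{eavesthm} applies.
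\end{proof}

For $w=0$ this is Eaves' theorem \cite{eaves}. The class ${\bf L}$ contains the copositive-plus matrices \cite{eaves} and the sufficient matrices \cite{acv}. The corollary thus extends the existence results for those two classes in \cite{gowda19,kmny,potra2}, and it also settles the case in which $q$ is feasible but not strictly feasible.

\medskip
\noindent{\bf Concluding Remarks.} We have replaced the ${\bf R}_0$ property by the condition $q\notin\Sigma$, which holds almost everywhere for symmetrizable pairs and is necessary for compactness on $\R^n$. For symmetrizable pairs and central weights, we have also replaced the degree by a homotopy type. For noncentral weights our existence results still require a nonzero degree, because $E\Phi_w$ need not be a gradient. We do not know whether Theorem \ref{main}$(b)$ holds for such weights.

\end{document}
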